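# A Short Proof of the Stability Theorem for Two-Echelon Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier serves two manufacturers who face linear demands with equal price sensitivities, and any of the three agents may form coalitions. Wadhwa, Walunj and Kavitha determined the partitions that are stable under pessimal anticipation when the product is highly essential and the manufacturers are close substitutes. If the ratio of the larger market size to the smaller exceeds $1+\sqrt2$, only the partition that joins the supplier to the larger manufacturer is stable. If the ratio is below $1+\sqrt2$, no partition is stable. We prove this by completing two squares and adding three inequalities, without solving the game in which all agents operate alone. The proof covers every cross-linking factor $\varepsilon\in(1/2,1)$, provided that the essentialness factor $\gamma$ is close enough to one. The constant $1/2$ cannot be lowered in general.

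## 1 Introduction

A supplier that merges with one of its manufacturers becomes both vendor and rival to the other. What a group of firms can earn therefore depends on how the remaining firms are organized, and coalition formation in a supply chain (SC) is a game in partition form.

Wadhwa, Walunj and Kavitha (2024), henceforth WWK, studied this game with one supplier and two manufacturers of equal price sensitivity. Their main result (Theorem 3 there) concerns the essential and substitutable-manufacturer (ESM) regime, where two demand parameters $\gamma$ and $\varepsilon$ are near one. For market sizes $d_1\ge d_2>0$, no partition is stable if $d_1<(1+\sqrt2)d_2$. If $d_1>(1+\sqrt2)d_2$, the only stable partition joins the supplier to the first manufacturer.

Their proof computes an equilibrium for every partition. For the all-alone partition, this takes a case analysis of the manufacturers' game with exit, followed by a piecewise optimization for the supplier. The scaled worths are then compared in an iterated limit. The decisive comparisons are ties in that limit, so they are resolved by differentiating in $\varepsilon$.

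We replace these steps by two observations.

1. In suitable coordinates, the profit of a supplier–manufacturer pair is a constant minus two squares. This gives the worth of the pair exactly. It also disposes of the all-alone partition when all agents operate, because the squares cannot vanish for both pairs at once.
2. A stable partition must earn at least half the sum of the worths of the three two-agent coalitions. This one inequality excludes every other unstable case and produces the number $1+\sqrt2$.

We obtain the whole theorem, with arbitrary non-negative costs, and slightly more. The lower bound $\bar\varepsilon$ on $\varepsilon$ can be any number in $(1/2,1)$, one lower bound on $\gamma$ serves for all $\varepsilon\in[\bar\varepsilon,1)$, and the stable payoffs are determined exactly.

Sections 2–4 set up the game, Section 5 derives the worths we need, and Section 6 gives the theorem, whose proof ends in the Appendix. No earlier result is used without proof.

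**Literature Survey:** The model, the threshold and the interval of stable payoffs are due to WWK, and we derive the endpoints of that interval from the same two blocking coalitions as they do. Wadhwa and Kavitha (2025, 2026) analyse the vertical partition regime by regime, in a variant with unequal sensitivities and price caps. They leave coalitional stability in that variant to future work, and we do not treat it either. We know of no earlier proof of the theorem other than that of WWK.

Our tools are classical. Adding the constraints of the three pairs is a balancedness argument (Bondareva, 1963; Shapley, 1967); see Aumann and Drèze (1974) for cores of coalition structures. Expressing a wholesale price through the quantity it induces is routine in the study of double marginalization, which goes back to Spengler (1950). One firm's price and the other's quantity serve as coordinates in Singh and Vives (1984). Behind Lemma 4 lies the familiar fact that a leader can reproduce a Nash outcome (e.g., von Stengel and Zamir, 2010).

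## 2 Model

We recall the model of WWK. The agents are a supplier $S$ and manufacturers $M_1,M_2$. Throughout, $\{i,j\}=\{1,2\}$.

### 2.1 Coalitions and Partitions

The coalitions are $\mathbb S=\{S\}$, $\mathbb M_i=\{M_i\}$, $\mathbb M=\{M_1,M_2\}$, $\mathbb V_i=\{S,M_i\}$ and $\mathbb G=\{S,M_1,M_2\}$. The five partitions are
$$\mathbb P_G=\{\mathbb G\},\qquad \mathbb P_H=\{\mathbb S,\mathbb M\},\qquad \mathbb P_{V_i}=\{\mathbb V_i,\mathbb M_j\},\qquad \mathbb P_A=\{\mathbb S,\mathbb M_1,\mathbb M_2\}.$$
They are called the grand coalition (GC), horizontal cooperation (HC), vertical cooperation (VC) and all-alone (ALC) partitions.

### 2.2 Market Segmentation

The market sizes are $d_1\ge d_2>0$, and we put $d=d_1+d_2$ and $\delta=d_1-d_2$. Both manufacturers have price sensitivity $\alpha=\tilde\alpha(1-\gamma)$, where $\tilde\alpha>0$ and $\gamma\in[0,1)$ is the essentialness factor. With cross-linking factor $\varepsilon\in[0,1)$, the demand of $M_i$ is $d_i-\alpha p_i+\varepsilon\alpha p_j$.

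*From now on, all prices, costs, utilities and payoffs are multiplied by $\alpha$.* This change of monetary unit does not affect stability. The demand becomes
$$D_i=d_i-p_i+\varepsilon p_j, \tag{1}$$
where $p_j$ is read as $0$ if $M_j$ does not operate. Manufacturers in the same coalition sell a single product, with demand $d-p$.

### 2.3 Costs, Actions and Utilities

The scaled unit costs are $c_S,c_1,c_2$, and the scaled fixed costs are $o_S,o_1,o_2$. Each is $\alpha$ times a fixed non-negative number, so *all of them tend to zero as $\gamma\to1$*. Merged manufacturers have costs $c_M=\min\{c_1,c_2\}$ and $o_M=\min\{o_1,o_2\}$. We write $k_i=c_S+c_i$ and $k=c_S+c_M$.

Any coalition may stay out and earn zero, and nothing is sold if the supplier stays out. Otherwise the supplier quotes a wholesale price $q\ge0$, and each operating manufacturer quotes a price $p_i\ge0$. The utilities are
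$$U_i=D_i(p_i-q-c_i)-o_i,\qquad U_S=(q-c_S)\sum_{M_i\text{ operates}}D_i-o_S. \tag{2}$$
Merged manufacturers count as one manufacturer in (2). A coalition earns the sum of its members' utilities, so internal payments cancel.

In each partition, the coalition containing $S$ leads and the others follow. The *worth* $w_{\mathbb C}^{\mathbb P}$ of $\mathbb C\in\mathbb P$ is its utility at the Stackelberg equilibrium. In $\mathbb P_A$ the followers play a Nash equilibrium, and our proof applies whichever one is selected.

We adopt the two conventions under which WWK compute the worths.

**A.1** A follower evaluates its demand by the positive part of the affine formula, and breaks ties according to rule (3) below.

**A.2** A leader evaluates its own retail demand by the affine formula itself.

WWK introduce the demand with a positive part, but use A.2 in their Section 5 and in solving the VC partition. Some such convention is needed. With a positive part and $\varepsilon>0$, the coalition $\mathbb V_i$ could earn an unbounded wholesale profit by taking $q=\varepsilon p_i/2$ and $p_i\to\infty$. The optima below have positive demands, so restricting the leader to non-negative demand gives the same worths as A.2.

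## 3 Single Manufacturer SC

Consider a follower with demand $(A-p)^+$, fixed cost $o$ and unit cost $u$, which includes the wholesale price. Since
$$(A-p)(p-u)=\Big(\frac{A-u}2\Big)^2-\Big(p-\frac{A+u}2\Big)^2,$$
its optimal response is to
$$\text{quote } p=\frac{A+u}{2}\ \text{ if }\ \frac{A-u}2\ge\sqrt o,\quad\text{and stay out otherwise.} \tag{3}$$
An operating follower therefore has
$$\text{demand } D=\frac{A-u}2\ge0\quad\text{and utility } D^2-o. \tag{4}$$
In particular, the affine formula gives the demand of every operating manufacturer in all the outcomes we consider.

**Lemma 1.** *Suppose that only one product is offered, with demand $d'-p$ and manufacturing costs $c',o'$, where $k':=c_S+c'\le d'$.*

*i) The utilities of all agents add up to at most $d'^2/4$.*

*ii) If the manufacturer is a follower and $d'-k'>4\sqrt{o_S+o'}$, then at the Stackelberg equilibrium the supplier earns $(d'-k')^2/8-o_S$ and the manufacturer earns $(d'-k')^2/16-o'$.*

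*Proof.* i) Before fixed costs, the total is either zero or $(d'-p)(p-k')\le(d'-k')^2/4\le d'^2/4$.

ii) If the follower operates, (4) gives $q-c_S=d'-k'-2D$, so $U_S=D(d'-k'-2D)-o_S$. The unique maximizer is $D=(d'-k')/4>\sqrt{o'}$, which is induced by $q=c_S+(d'-k')/2$. The resulting $U_S$ is positive, so it beats selling nothing. The follower's utility is given by (4). ∎

## 4 Partition Form Games

A *configuration* $(\mathbb P,\mathbf x)$ consists of a partition and a payoff vector $\mathbf x=(x_S,x_1,x_2)$ with $\sum_{a\in\mathbb C}x_a=w_{\mathbb C}^{\mathbb P}$ for every $\mathbb C\in\mathbb P$.

**Definition 1 (Blocking).** The pessimal worth of a coalition is $w_{\mathbb C}^{pa}=\min_{\mathbb P'\ni\mathbb C}w_{\mathbb C}^{\mathbb P'}$. A coalition $\mathbb C\notin\mathbb P$ blocks $(\mathbb P,\mathbf x)$ if $w_{\mathbb C}^{pa}>\sum_{a\in\mathbb C}x_a$.

**Definition 2 (Stability).** A configuration is stable if no coalition blocks it. A partition is stable if it belongs to some stable configuration.

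Let $W(\mathbb P)$ be the sum of the worths in $\mathbb P$, and abbreviate
$$v_i=w_{\mathbb V_i}^{\mathbb P_{V_i}},\qquad r_j=w_{\mathbb M_j}^{\mathbb P_{V_i}},\qquad h=w_{\mathbb M}^{\mathbb P_H},\qquad s=w_{\mathbb S}^{\mathbb P_H},\qquad \theta=\frac{v_1+v_2+h}{2}.$$

**Lemma 2.** *No two-agent coalition blocks $(\mathbb P,\mathbf x)$ if and only if*
$$x_S+x_1\ge v_1,\qquad x_S+x_2\ge v_2,\qquad x_1+x_2\ge h. \tag{5}$$
*In particular, every stable partition satisfies $W(\mathbb P)\ge\theta$.*

*Proof.* A pair belongs to exactly one partition, so its pessimal worth is its worth there. If the pair is not in $\mathbb P$, its inequality in (5) says that it does not block. If it is in $\mathbb P$, its inequality holds with equality. Adding the three inequalities gives $2W(\mathbb P)\ge2\theta$. ∎

## 5 Two Manufacturer SC

Let $b_i=d_i-k_i+\varepsilon k_j$, the demand of $M_i$ when both products are sold at cost. As $\gamma\to1$, the costs vanish and $b_i\to d_i$, uniformly in $\varepsilon$. So for $\gamma$ above a bound that does not depend on $\varepsilon$, we have, for both $i$,
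$$k_i<d_i,\qquad b_i>4\sqrt{o_i},\qquad d-k>4\sqrt{o_S+o_M},\qquad \frac{b_i^2}4+\frac{b_j^2}8-o_S-o_i>\frac{d_i^2}4. \tag{6}$$
We take $\gamma$ in this range from now on.

### 5.1 GC and HC Partitions

These partitions offer a single product, so Lemma 1 gives
$$W(\mathbb P_G),\,W(\mathbb P_H)\le\frac{d^2}4,\qquad s=\frac{(d-k)^2}8-o_S,\qquad h=\frac{(d-k)^2}{16}-o_M. \tag{7}$$

### 5.2 VC Partition

Define
$$\Pi=\frac{b_1^2+b_2^2+2\varepsilon b_1b_2}{4(1-\varepsilon^2)}=\frac{(b_1+b_2)^2}{8(1-\varepsilon)}+\frac{(b_1-b_2)^2}{8(1+\varepsilon)}. \tag{8}$$

**Lemma 3.** *Under (6), the worths in $\mathbb P_{V_i}$ are*
$$v_i=\Pi-\frac{b_j^2}8-o_S-o_i,\qquad r_j=\frac{b_j^2}{16}-o_j. \tag{9}$$
*Moreover, whenever all three agents operate and $M_j$ responds by (3), we have $U_S+U_i\le v_i$. Equality forces*
$$D_j=\frac{b_j}4,\qquad D_i=\frac{b_i}2+\frac{\varepsilon b_j}4. \tag{10}$$

*Proof.* Suppose that all agents operate and $M_j$ responds by (3). In terms of the margins $m_i=p_i-k_i$, equation (1) reads $D_i=b_i-m_i+\varepsilon m_j$. Take $m_i$ and $D_j$ as coordinates:
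$$m_j=b_j+\varepsilon m_i-D_j,\qquad D_i=b_i+\varepsilon b_j-(1-\varepsilon^2)m_i-\varepsilon D_j. \tag{11}$$
Before fixed costs, the whole chain earns $m_iD_i+m_jD_j$, of which $M_j$ keeps $D_j^2$ by (4). When we substitute (11), the terms $\pm\varepsilon m_iD_j$ cancel:
$$
\begin{aligned}
U_S+U_i+o_S+o_i&=m_i\big(b_i+\varepsilon b_j-(1-\varepsilon^2)m_i\big)+D_j(b_j-2D_j)\\
&=\Pi-\frac{b_j^2}8-(1-\varepsilon^2)(m_i-m_i^*)^2-2\Big(D_j-\frac{b_j}4\Big)^2,
\end{aligned} \tag{12}
$$
where $m_i^*=\dfrac{b_i+\varepsilon b_j}{2(1-\varepsilon^2)}$. If both squares vanish, (11) gives (10).

The leader $\mathbb V_i$ can make both squares vanish by quoting the positive prices
$$p_i=k_i+m_i^*,\qquad q=c_S+\varepsilon m_i^*+b_j/2.$$
Indeed, the follower then has $A-u=d_j+\varepsilon p_i-q-c_j=b_j/2$. By (3) and (6) it operates, with $D_j=b_j/4$. The two coalitions earn the amounts in (9).

It remains to compare this with outcomes in which $M_j$ or the leader stays out. In those the leader earns at most $d_i^2/4$, by Lemma 1(i). This is strictly worse, by $\Pi\ge(b_1^2+b_2^2)/4$ and the last inequality of (6). ∎

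### 5.3 ALC Partition

We do not need the worths in this partition. The following fact suffices.

**Lemma 4.** *Under (6), either $W(\mathbb P_A)\le d^2/4$, or one of $\mathbb V_1,\mathbb V_2$ blocks the configuration of $\mathbb P_A$.*

*Proof.* If some agent stays out, at most one product is sold, and Lemma 1(i) gives $W(\mathbb P_A)\le d^2/4$.

Otherwise all agents operate and both manufacturers respond by (3). Lemma 3 then gives $x_S+x_i=U_S+U_i\le v_i$ for both $i$. If neither $\mathbb V_i$ blocks, equality holds for both. By (10), equality for $i=2$ gives $D_1=b_1/4$, whereas equality for $i=1$ gives $D_1\ge b_1/2$. This contradicts $b_1>0$. ∎

## 6 Stability Results in the ESM Regime

Fix $\bar\varepsilon\in(1/2,1)$ and let $\varepsilon\in[\bar\varepsilon,1)$. Write $X\approx Y$ if $X-Y\to0$ as $\gamma\to1$, uniformly in such $\varepsilon$. We keep $\Pi$ exact, since it is unbounded in $\varepsilon$. From (7), (9) and $2(d_1^2+d_2^2)=d^2+\delta^2$,
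$$v_i\approx\Pi-\frac{d_j^2}8,\qquad r_j\approx\frac{d_j^2}{16},\qquad s\approx\frac{d^2}8,\qquad h\approx\frac{d^2}{16},\qquad \theta\approx\Pi-\frac{\delta^2}{32}. \tag{13}$$
From (8),
$$\Pi\ \ge\ \frac{(b_1+b_2)^2}{8(1-\bar\varepsilon)}+\frac{(b_1-b_2)^2}{16}\ \approx\ \frac{d^2}{8(1-\bar\varepsilon)}+\frac{\delta^2}{16}\ >\ \frac{d^2}4+\frac{\delta^2}{16}. \tag{14}$$
Hence, for $\gamma$ close enough to one and all $\varepsilon\in[\bar\varepsilon,1)$,
$$\theta>\frac{d^2}4,\qquad v_2-r_2>s,\qquad h-r_2>r_1. \tag{15}$$
The first two inequalities follow from (13) and (14), using $d_1^2/8+d_2^2/16\le d^2/8$ for the second. The third holds because $h-r_1-r_2\approx d_1d_2/8>0$.

**GC, HC and ALC partitions are not stable:** By Lemma 2 and (15), a stable partition earns more than $d^2/4$. This excludes $\mathbb P_G$ and $\mathbb P_H$ by (7), and $\mathbb P_A$ by Lemma 4.

Applying the same test to the two VC partitions gives the theorem. This last step is in the Appendix.

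**Theorem 1 [ESM regime].** *In the model of Section 2, fix $\tilde\alpha>0$, market sizes $d_1\ge d_2>0$, non-negative unscaled costs, and any $\bar\varepsilon\in(1/2,1)$. There is $\bar\gamma<1$ such that the following hold for all $\varepsilon\in[\bar\varepsilon,1)$ and $\gamma\in[\bar\gamma,1)$.*

*i) If $d_1<(1+\sqrt2)d_2$, no partition is stable.*

*ii) If $d_1>(1+\sqrt2)d_2$, then $\mathbb P_{V_1}$ is the only stable partition. A configuration $(\mathbb P_{V_1},\mathbf x)$ is stable if and only if*
$$w_{\mathbb M}^{pa}-w_{\mathbb M_2}^{\mathbb P_{V_1}}\ \le\ x_1\ \le\ w_{\mathbb V_1}^{\mathbb P_{V_1}}-w_{\mathbb V_2}^{\mathbb P_{V_2}}+w_{\mathbb M_2}^{\mathbb P_{V_1}}, \tag{16}$$
*and this interval has positive length.*

**Remarks:** Theorem 1 contains Theorem 3 of WWK. There $\bar\varepsilon$ is unspecified, $\bar\gamma$ may depend on $\varepsilon$, and stability is asserted for the interior of (16). Condition (16) is homogeneous, so it reads the same in the original monetary unit.

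The constant $1/2$ cannot be lowered. Take zero costs, $d_1=d_2$, any $\varepsilon\le1/2$ and any $\gamma<1$. Then (6) holds, and
$$W(\mathbb P_G)=\frac{d^2}4,\qquad v_i=\frac{d^2}{8(1-\varepsilon)}-\frac{d^2}{32}\le\frac{7d^2}{32},\qquad h=\frac{d^2}{16},\qquad s=\frac{d^2}8,\qquad r_i=\frac{d^2}{64}.$$
The vector $\mathbf x=(6,1,1)\,d^2/32$ divides $W(\mathbb P_G)$ and satisfies (5). It also has $x_S>s\ge w_{\mathbb S}^{pa}$ and $x_i>r_i\ge w_{\mathbb M_i}^{pa}$. So the GC partition is stable, and the conclusion of part i) fails.

## 7 Conclusions

For equal price sensitivities, $\varepsilon>1/2$ and a sufficiently essential product, stability is decided by the three two-agent coalitions. The two vertical worths share the term $\Pi$, which diverges as $\varepsilon\to1$. Identity (12) isolates this term so that it cancels exactly, and this is why no expansion in $\varepsilon$ is needed. The cancellation of the mixed terms in (12) uses the equality of the sensitivities. Unequal sensitivities and non-essential products are not covered here.

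## Appendix

**End of the proof of Theorem 1.** Only the VC partitions remain. By (13),
$$W(\mathbb P_{V_i})-\theta=v_i+r_j-\theta\ \approx\ \frac{\delta^2-2d_j^2}{32}. \tag{17}$$
For $i=2$ the right side is negative, since $0\le\delta<d_1$. For $i=1$ it has the sign of
$$\delta-\sqrt2\,d_2=d_1-(1+\sqrt2)d_2,$$
which is non-zero in both parts of the theorem. Choose $\bar\gamma$ so that, for all $\gamma\in[\bar\gamma,1)$ and $\varepsilon\in[\bar\varepsilon,1)$, conditions (6) and (15) hold and the two sides of (17) have the same sign for each $i$.

**Instability:** Lemma 2 excludes $\mathbb P_{V_2}$ in both parts, and it excludes $\mathbb P_{V_1}$ when $d_1<(1+\sqrt2)d_2$. This proves part i).

**Stability:** Let $d_1>(1+\sqrt2)d_2$. A configuration of $\mathbb P_{V_1}$ has $x_2=r_2$ and $x_S=v_1-x_1$. So (5) is equivalent to
$$h-r_2\le x_1\le v_1-v_2+r_2,$$
which is (16). This interval has length $2(v_1+r_2-\theta)$, which is positive by (17).

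By Lemma 2, condition (16) is necessary for stability, and when it holds no pair blocks. The other coalitions outside $\mathbb P_{V_1}$ are $\mathbb M_1$, $\mathbb S$ and $\mathbb G$. By (5), (15) and (7),
$$
\begin{aligned}
x_1&\ge h-r_2>r_1\ge w_{\mathbb M_1}^{pa},\\
x_S&\ge v_2-r_2>s\ge w_{\mathbb S}^{pa},\\
x_S+x_1+x_2&\ge\theta>d^2/4\ge w_{\mathbb G}^{pa}.
\end{aligned}
$$
None of them blocks, so (16) is also sufficient. This proves part ii). ∎
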